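# Belief Propagation on Random Sparse Linear Systems With the Best Channel: A 1/e Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Independent, identically distributed symbols from a finite alphabet are mixed by a random sparse matrix, observed through a bank of independent smooth channels, and estimated by belief propagation (BP). The channel may be tailored to the input distribution and to the target error. This paper determines, in the large-sparse-system limit, the fraction of channel capacity at which BP can reach any prescribed error. For scalar channels, the worst case of this fraction over input distributions is exactly $1/e$, although optimal estimation on the same matrices approaches capacity. If each channel acts on $d$ chips jointly, the fraction equals the best constant $\kappa_d$ in an inequality between entropy and Fisher information for the periodic heat flow. It is shown that $\kappa_2>1/e$, and that $1-\kappa_d$ has order $d^{-1/3}$ up to a factor $(\log d)^{1/3}$.**

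## I. Introduction

Let a vector $\boldsymbol X$ of independent symbols be multiplied by a large random sparse matrix $\boldsymbol S$, and let the entries of $\boldsymbol{SX}$, called chips, pass through independent copies of a channel $f$. Building on Montanari and Tse [2], Guo and Wang [1] showed that BP then sees each symbol through a scalar Gaussian channel. Its signal-to-noise ratio (SNR) obeys a recursion, and BP is optimal if the recursion has only one fixed point. Since $f$ is essentially unrestricted, it can include memoryless processing of the chips and can be treated as a design variable. This paper asks how much that freedom is worth.

Rangan [3] extended the analysis to relaxed BP. For dense matrices, Barbier *et al.* [4] found the optimal error and exhibited channels on which message passing falls short of it. Kamilov, Goyal and Rangan [5] used the recursion to optimize quantizers. For sparse superposition codes on a given channel, Barbier, Dia and Macris [6] expressed the message-passing threshold as a Fisher information. The gap to optimal estimation can be closed by spatial coupling [6], [7], which changes the matrix. These results evaluate a given channel or optimize over a restricted family. We know of no earlier sharp bound on the fraction of capacity available to BP when the matrix ensemble is kept and all channels are allowed.

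We show that this fraction, in the worst case over finite-alphabet inputs, is $1/e$. A modulo-additive channel with a random gain approaches it for every input. Conversely, for certain inputs with at most four values, no smooth scalar channel does appreciably better. Letting a channel process $d$ chips jointly breaks the barrier already at $d=2$. A fraction $1-\varepsilon$, however, requires $d$ of order $\varepsilon^{-3}$, and this order suffices up to a logarithm.

Several ingredients come from earlier work. Mixing transfer curves to match an input is the idea behind EXIT-chart design [8], and periodic maps of random projections appear in [9]. The value $1/e$ rests on the log-convexity of Fisher information along the one-dimensional heat flow, due to Ledoux, Nair and Wang [10]. For $d=2$ we use a hexagonal perturbation, an idea taken from the counterexample to log-convexity of Zou, Fan, Gao and Wang [11]. The contributions here are the exact reduction of the BP problem to a heat-flow inequality, the resulting $1/e$ law, and the exponent $1/3$.

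## II. Model and Formulation

### A. Linear System and Channel

The symbols $X_1,\dots,X_K$ are i.i.d. with law $P_X$. Throughout, $P_X$ has finite support, zero mean and unit variance. The matrix $\boldsymbol S$ is $L\times K$, with load $K/L\to\beta\in(0,\infty)$. The vector $\boldsymbol{SX}/\sqrt\beta$ is cut into blocks $W_b\in\mathbb R^d$, and block $b$ produces an output $Y_b\sim f(\cdot|W_b)$, independently of the other blocks. Here $f$ is a density with respect to a $\sigma$-finite measure, written $dy$. The model of [1] is the case $d=1$.

Information is measured in nats. Let $C(f)$ be the capacity of $f$ without input constraints, and let $I(f)\le C(f)$ be its mutual information under a standard Gaussian input. The rate per block is
$$R=d\beta H(X).$$

We call $f$ *regular* if the following two conditions hold.

1. For each $y$, the function $f(y|\cdot)$ is positive, bounded, and has a bounded continuous gradient.
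2. With $\psi=\nabla_w\log f$, define $r$ by
$$\frac{f(y|w+u)}{f(y|w)}=1+u\cdot\psi(y,w)+|u|^2r(y,w,u).\tag{1}$$
Under $Y\sim f(\cdot|w)$, the fourth moments of $\psi$ and $r$ are bounded uniformly in $w$ and $0<|u|\le1$.

Additive Gaussian noise is regular. So is a Poisson channel whose intensity has two bounded derivatives and lies between positive constants.

### B. Random Ensemble and Large-System Limit

We use the doubly Poisson ensemble of [1]. Each entry of $\boldsymbol S$ is nonzero with probability $\Gamma/K$, independently. If column $k$ has $\Lambda_k$ nonzero entries, they equal $\pm\Lambda_k^{-1/2}$ with independent fair signs. The estimator knows $\boldsymbol S$. As in [3], the *large-sparse-system limit* takes $K\to\infty$ and then $\Gamma\to\infty$. The number of BP iterations is arbitrary but is held fixed in this limit.

### C. Recursion and Figure of Merit

Let $\mathrm{mmse}(\eta)$ be the least mean-square error (MSE) in estimating $X$ from $\sqrt\eta X+N$, where $N\sim\mathcal N(0,1)$. This function is positive and nonincreasing, and it tends to zero. By the I-MMSE formula [12],
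$$\int_0^\infty\mathrm{mmse}(\eta)\,d\eta=2H(X).\tag{2}$$

Let $G\sim\mathcal N(0,\mathrm I_d)$. For $0<\nu\le1$, put $f_\nu(y|u)=\mathsf Ef(y|u+\sqrt\nu G)$ and
$$J(\nu)=\mathsf E\int\frac{|\nabla f_\nu(y|U)|^2}{f_\nu(y|U)}\,dy,\qquad U\sim\mathcal N(0,(1-\nu)\mathrm I_d).$$
Since $(a,b)\mapsto|a|^2/b$ is convex, Jensen's inequality shows that $J$ is nonincreasing. Starting from $\eta^{(0)}=0$, define
$$\nu^{(t)}=\mathrm{mmse}(\eta^{(t)}),\qquad\eta^{(t+1)}=\frac{J(\nu^{(t)})}{d\beta}.\tag{3}$$

*Proposition 1:* If $f$ is regular, the MSE of BP after $t$ iterations tends to $\nu^{(t)}$ in the large-sparse-system limit.

For $d=1$ this is the result of [1], in the form given in [3]. The formula printed in [1] omits the conditional mean $U$, which makes no difference for additive noise. A proof for all $d$ is included in Section IV.

We say that $(f,\beta)$ *reaches* $D$ if $\nu^{(t)}\le D$ for some $t$. The fraction of capacity available to BP is
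$$\rho_d(P_X)=\inf_{D>0}\ \sup\left\{\frac{d\beta H(X)}{C(f)}:\ f\text{ regular},\ 0<C(f)<\infty,\ (f,\beta)\text{ reaches }D\right\}.$$

## III. Main Results

*Theorem 1:* For scalar channels, $\displaystyle\inf_{P_X}\rho_1(P_X)=1/e$.

Theorem 1 follows from the next two theorems. Let $g\ge0$ be a function on $\mathbb R^d$ that is periodic with respect to a full-rank lattice $\mathbb L$. Write $\operatorname{av}$ for the average over a period, let $g_t(x)=\mathsf Eg(x+\sqrt tG)$, and set
$$\mathrm{Ent}(g)=\operatorname{av}\Big(g\log\frac g{\operatorname{av}g}\Big),\qquad F_g(t)=\operatorname{av}\frac{|\nabla g_t|^2}{g_t}.$$
Define
$$\kappa_d=\sup\frac{F_g(1)}{2\,\mathrm{Ent}(g)},\tag{4}$$
where the supremum is over all lattices and all smooth, positive, nonconstant periodic $g$. Both functionals are homogeneous of degree one in $g$, so we may require $\operatorname{av}g=1$.

*Theorem 2:* For every $d$, $\inf_{P_X}\rho_d(P_X)=\kappa_d$. More precisely:

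(a) Let $g$ be as in (4), with $\operatorname{av}g=1$, and let $N$ have density $g$ with respect to the uniform law on $\mathbb R^d/\mathbb L$. For every $P_X$ and $D>0$ there is a positive random variable $T$, independent of $N$, such that the channel
$$Y=\big(T,\ (w/\sqrt T+N)\bmod\mathbb L\big)\tag{5}$$
is regular, has capacity at most $\mathrm{Ent}(g)$, and reaches $D$ at rate $R=F_g(1)/2$.

(b) For every $\varepsilon>0$ there are a $D>0$ and an input distribution with at most four values such that every pair $(f,\beta)$ reaching $D$ satisfies
$$R\le(\kappa_d+\varepsilon)\,I(f)+\varepsilon\min\{1,C(f)\}.\tag{6}$$

Part (b) does not require $f$ to be regular. Regularity serves only to identify the recursion with BP. The bound (6) gives $R\le(\kappa_d+2\varepsilon)C(f)$, and it remains informative when $C(f)=\infty$, as for Gaussian noise. The input in (b) is the sum of two sparse components with very different powers. No upper bound is claimed for other particular inputs, such as equiprobable binary symbols.

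*Theorem 3:* We have $1/e=\kappa_1<\kappa_2\le\kappa_3\le\cdots$. There are absolute constants $c_1,c_2>0$ such that, for all $d\ge2$,
$$c_1d^{-1/3}\le1-\kappa_d\le c_2\Big(\frac{\log d}d\Big)^{1/3}.\tag{7}$$

The constant $1/e$ has a geometric meaning. The worst input forces a rectangle of area about $2R$ under the graph of $J$, close to $\nu=0$. At that scale a scalar channel behaves like a periodic one, whose curve is log-convex. A rectangle under a decreasing log-convex curve covers at most $1/e$ of the area.

A standard random-coding argument shows that the loss is due to BP and not to the ensemble.

*Proposition 2:* Let $g$ be as in Theorem 2(a), and let $R<\mathrm{Ent}(g)$. For every $D>0$ there is a constant $T>0$ such that, on the channel (5), the posterior mean given all outputs has MSE at most $D+o(1)$ in the large-sparse-system limit.

Thus the worst-case price of using BP instead of optimal estimation, each with its best scalar channel, is a factor of exactly $e$.

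## IV. Proof

### A. Notation and the Heat Flow

For smooth positive periodic $g$, write
$$v=\nabla\log g_t,\qquad A=\nabla^2\log g_t,\qquad\langle\Psi\rangle=\operatorname{av}(\Psi g_t).$$
Then $F=F_g=\langle|v|^2\rangle$. Dots denote derivatives in $t$, and $|A|$ is the Frobenius norm. De Bruijn's identity $\frac d{dt}\mathrm{Ent}(g_t)=-F/2$ gives
$$\int_0^\infty F(t)\,dt=2\,\mathrm{Ent}(g).\tag{8}$$

Let $\mathcal D=\partial_t-\frac12\Delta-v\cdot\nabla$. Integration by parts gives $\frac d{dt}\langle\Psi\rangle=\langle\mathcal D\Psi\rangle$, and the heat equation gives $\mathcal Dv=0$ and $\mathcal DA=A^2$. Hence
$$\dot F=-\langle|A|^2\rangle,\qquad\text{and, for }d=1,\qquad\ddot F=\langle v''^2-2v'^3\rangle.\tag{9}$$
In particular, $F$ is nonincreasing and $\kappa_d\le1$. If $g$ is nonconstant, then $F(t)>0$ for all $t$, because the heat flow annihilates no Fourier coefficient.

For every nonnegative, locally integrable periodic $g$ and every $t>0$,
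$$tF_g(t)\le2\kappa_d\,\mathrm{Ent}(g).\tag{10}$$
Indeed, for $0<s<t$, applying (4) to a rescaling of $g_s$ gives $(t-s)F_g(t)\le2\kappa_d\mathrm{Ent}(g_s)\le2\kappa_d\mathrm{Ent}(g)$. Now let $s\to0$.

### B. Density Evolution

We prove Proposition 1. As $K\to\infty$, the depth-$2t$ neighborhood of a symbol becomes a Poisson tree, on which BP computes the posterior of the root. We use induction on $t$, allowing the root to be normalized by its degree or by its degree plus one. The case $t=0$ is immediate. Assume the claim for $t$, and put $\nu=\nu^{(t)}$.

Take a block adjacent to the root of a tree of depth $2t+2$. Its other symbols contribute $W_0=\sum_js_jX_j$ to its input. The number of terms is Poisson with mean $d\Gamma$. Each $s_j$ is a uniformly random signed coordinate vector divided by $\sqrt{\beta\Lambda_j}$, and $\max_j|\beta\Lambda_j/\Gamma-1|\to0$ in probability.

Let $O$ consist of all coefficients and outputs below the block. Given $O$, the terms of $W_0$ are independent and uniformly small. By the induction hypothesis and the law of large numbers, their total conditional covariance tends to $\nu\mathrm I_d$. By the central limit theorem, the conditional mean converges in distribution to $U\sim\mathcal N(0,(1-\nu)\mathrm I_d)$, and the conditional law $\pi$ of $W_0$ converges in distribution to $\mathcal N(U,\nu\mathrm I_d)$.

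Let $\mathsf P_0$ be the law under which the root contributes zero. By (1), the likelihood ratio of $(Y,O)$ for a shift $u$ of the input is $1+u\cdot\xi+|u|^2\bar r$, where $\xi$ and $\bar r$ are the conditional means of $\psi$ and $r$ given $(Y,O)$. They have bounded fourth moments. They are also centered, as one sees by integrating (1) and letting $u\to0$.

Write $a(y)=\int\nabla f(y|w)\,d\pi$ and $b(y)=\int f(y|w)\,d\pi$. Then $\xi=a(Y)/b(Y)$, and for $m>0$,
$$\mathsf E_0\min\{|\xi|^2,m\}=\int\mathsf E\min\{|a|^2/b,\ mb\}\,dy.$$
The integrand converges for each $y$, by the first regularity condition. It is dominated by $m\,\mathsf Eb$, and $\mathsf Eb$ is a probability density that converges pointwise to a probability density. So the integral converges. The fourth-moment bound removes the truncation, giving $\mathsf E_0|\xi|^2\to J(\nu)$.

The root has $(1+o(1))\Gamma/\beta$ independent branches, and a root value $x$ shifts branch $l$ by $xs_l$. Expanding the logarithms, the total log-likelihood ratio is
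$$\log\mathcal L(x)=xZ-\tfrac12x^2\eta^{(t+1)}+o_{\mathsf P_0}(1),\qquad Z=\sum_ls_l\cdot\xi_l\Rightarrow\mathcal N(0,\eta^{(t+1)}).$$
The limits are the likelihood ratios of the Gaussian channel with SNR $\eta^{(t+1)}$. They have mean one, so the variables $\mathcal L(x)$ are uniformly integrable. Therefore the MSE, which equals $\mathsf E_0\min_z\sum_xP_X(x)(x-z)^2\mathcal L(x)$, tends to $\nu^{(t+1)}$. ∎

### C. Achievability

We prove Theorem 2(a). Choose $\eta_D>0$ with $\mathrm{mmse}(\eta_D)\le D$, and let $z=\int_0^{\eta_D}\mathrm{mmse}$. By (2), $z<2H(X)$. Let $\zeta$ have density $\mathrm{mmse}(\cdot)/z$ on $[0,\eta_D]$, and put $T=\mathrm{mmse}(\zeta)$.

The channel (5) is regular because $T$ is bounded away from zero and $g$ is smooth and positive. For every $w$, its output law has divergence $\mathrm{Ent}(g)$ from the product of the law of $T$ and the uniform law. Hence $C(f)\le\mathrm{Ent}(g)$.

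The noise is additive, so $J(\nu)=\mathsf E[F_g(\nu/T)/T]$. Let $\eta\le\eta_D$. On the event $\zeta\le\eta$ we have $T\ge\mathrm{mmse}(\eta)$, and therefore
$$J(\mathrm{mmse}(\eta))\ge F_g(1)\,\mathsf E\Big[\frac{\mathbf 1\{\zeta\le\eta\}}T\Big]=\frac{F_g(1)\,\eta}z.$$
At the load given by $d\beta H(X)=F_g(1)/2$, it follows that
$$\eta^{(t+1)}\ge\frac{2H(X)}z\,\eta^{(t)}\qquad\text{whenever }\eta^{(t)}\le\eta_D.$$
Since $\eta^{(1)}>0$ and $2H(X)/z>1$, some iterate exceeds $\eta_D$. ∎

### D. Converse

The main step transfers (10) to an arbitrary channel with Gaussian input. Its error term must be small relative to $C(f)$, since the channel may be arbitrarily weak.

*Lemma 1:* For each $d$ there is a function $\omega$, with $\omega(\nu)\to0$ as $\nu\to0$, such that every channel satisfies
$$\nu J(\nu)\le2\kappa_dI(f)+\omega(\nu)\min\{1,C(f)\}.$$

*Proof:* Let
$$h=\sup_{w,w'}\int\Big(\sqrt{f(y|w)}-\sqrt{f(y|w')}\Big)^2dy\le2.$$
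Divergence dominates this squared Hellinger distance. By the triangle inequality, an equiprobable input on $\{w,w'\}$ therefore carries information at least one quarter of the integral. Thus $h\le4\min\{1,C(f)\}$. By convexity, $h$ also bounds the squared Hellinger distance between any two mixtures of the laws $f(\cdot|w)$.

Fix $u$, abbreviate $\phi=f(y|u+\sqrt\nu G)$, and put
$$a(y)=\mathsf E[G\phi],\qquad b(y)=\mathsf E\phi,\qquad i_f(u)=\int\frac{|a|^2}b\,dy,$$
with $0/0=0$. Then $\nu J(\nu)=\mathsf E\,i_f(U)$.

If $\mathcal A\subset\mathbb R^d$ is symmetric about the origin, then $\mathsf E[G\phi;G\in\mathcal A]=\mathsf E[G(\phi-b);G\in\mathcal A]$. Factor $\phi-b=(\sqrt\phi-\sqrt b)(\sqrt\phi+\sqrt b)$ and note that $\mathsf E(\sqrt\phi+\sqrt b)^2\le4b$. The Cauchy–Schwarz inequality gives
$$\int\frac{|\mathsf E[G\phi;G\in\mathcal A]|^2}b\,dy\le4h\,\mathsf E[|G|^2;G\in\mathcal A].\tag{11}$$
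In particular, $i_f\le4dh$.

*Step 1: $i_f(u)$ is nearly local.* Take $\ell$ so large that $\tau=\mathsf P\{|G|>\ell\}\le1/16$. Split $a=a_0+a_1$ and $b=b_0+b_1$, where index $0$ collects the part with $|G|\le\ell$. Let $i_f^0(u)=\int|a_0|^2/b_0$. This quantity depends only on the channel at inputs within distance $\ell\sqrt\nu$ of $u$. We claim that
$$|i_f(u)-i_f^0(u)|\le\epsilon(\ell)\,h,\tag{12}$$
where $\epsilon(\ell)$ depends only on $\ell$ and $d$, and tends to zero as $\ell\to\infty$.

By (11), $\int|a_0|^2/b\le4dh$ and $\int|a_1|^2/b=o(1)h$. Hence $|i_f(u)-\int|a_0|^2/b|=o(1)h$. It remains to bound
$$i_f^0(u)-\int\frac{|a_0|^2}b\,dy=\int\frac{|a_0|^2}{b_0}\,\frac{b_1}b\,dy.$$

- Where $b_1\le\sqrt\tau\,b$, the integrand is at most $2\sqrt\tau\,|a_0|^2/b$. This part contributes at most $8d\sqrt\tau\,h$.
- Elsewhere, use $|a_0|\le\ell b_0$ to bound the integrand by $\ell^2b_1=\ell^2\tau p$, where $p=b_1/\tau$ is a mixture of channel laws. On this set $b<\sqrt\tau\,p\le p/4$, so $p\le4(\sqrt p-\sqrt b)^2$. This part contributes at most $4\ell^2\tau h$.

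This proves (12).

*Step 2: periodization.* The standard normal law is a mixture of uniform laws on centered intervals. So $W\sim\mathcal N(0,\mathrm I_d)$ can be generated by drawing a random box $\mathcal B$ and then a uniform point in it.

Given $\mathcal B$, let $\tilde f$ be the periodic extension in $w$ of the restriction of $f$ to $\mathcal B$. Apply (10) to $\tilde f(y|\cdot)$ and integrate over $y$. The integral of $\mathrm{Ent}(\tilde f(y|\cdot))$ is the mutual information under a uniform input on the box. Averaging over the box gives
$$\mathsf E\,i_{\tilde f}(W)\le2\kappa_dI(W;Y|\mathcal B)\le2\kappa_dI(f),$$
where the last step uses the Markov chain $\mathcal B\to W\to Y$.

The bound (12) also holds for $\tilde f$, with the same $h$. Moreover, $i_f^0(W)=i_{\tilde f}^0(W)$ unless $W$ is within $\ell\sqrt\nu$ of $\partial\mathcal B$. Using $i_f\le4dh$ on that event, and again to replace $U$ by $W$, we obtain
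$$\nu J(\nu)\le2\kappa_dI(f)+h\Big(2\epsilon(\ell)+4d\,\mathsf P\{\operatorname{dist}(W,\partial\mathcal B)\le\ell\sqrt\nu\}+4d\,\|P_U-P_W\|_{\rm TV}\Big).$$
With $\ell=\nu^{-1/4}$, the bracket tends to zero as $\nu\to0$, and it does not depend on $f$. For the remaining values of $\nu$, the bound $i_f\le4dh$ suffices. ∎

*Lemma 2:* For $D,\delta\in(0,1/2)$, there are an input distribution with at most four values and an $\eta_0>0$ such that
$$\mathrm{mmse}(\eta_0)>D,\qquad2H(X)\le(1-\delta)^{-3}D\eta_0.$$

*Proof:* Let $B_1,B_2$ be independent Bernoulli variables with parameters $p^2$ and $p$. Let $\tilde B_1,\tilde B_2$ be their standardizations. Put
$$X=\sqrt{1-\sigma^2}\,\tilde B_1+\sigma\tilde B_2,\qquad\sigma^2=\frac D{1-\delta}.$$
As $p\to0$, we have $H(X)\le(1+o(1))\,p\log(1/p)$.

Revealing $B_1$ can only lower the error. The observation at SNR $\eta_0$ is then equivalent to $\mu B_2+N$, where $N\sim\mathcal N(0,1)$ and $\mu^2=\eta_0\sigma^2/(p(1-p))$. Choose $\eta_0$ so that $\mu^2=2(1-\delta)\log(1/p)$.

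Given $B_2=1$, the posterior odds of that value are $p^\delta e^{\mu N}/(1-p)$, which tend to zero in probability. The least MSE for $B_2$ equals $p$ times the mean posterior probability of $0$ given $B_2=1$, so it is $p(1-o(1))$. Hence $\mathrm{mmse}(\eta_0)\ge\sigma^2(1-o(1))$. Finally,
$$D\eta_0=2(1-\delta)^2p(1-p)\log(1/p).$$
Both claims follow for small $p$. ∎

*Proof of Theorem 2(b):* Use the input of Lemma 2, and suppose that $(f,\beta)$ reaches $D$. Then $\eta^{(t)}\le\eta_0<\eta^{(t+1)}$ for some $t$. For this $t$ we have $\nu^{(t)}>D$, so
$$d\beta\eta_0<J(\nu^{(t)})\le J(D).$$
Lemmas 1 and 2 now give
$$R\le\frac{DJ(D)}{2(1-\delta)^3}\le\frac{\kappa_dI(f)+\frac12\omega(D)\min\{1,C(f)\}}{(1-\delta)^3}.$$
Taking $\delta$ and $D$ small proves (6). Together with (a), this gives $\inf_{P_X}\rho_d(P_X)=\kappa_d$. ∎

### E. The Constants $\kappa_d$

We prove Theorem 3. Adding a coordinate on which $g$ does not depend shows that $\kappa_d$ is nondecreasing in $d$.

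*1) Dimension one.* We verify the log-convexity theorem of [10] in the periodic setting. Put
$$B=v''+2vv'+\tfrac13v^3,\qquad\Theta=vv'+\tfrac13v^3,\qquad\Psi=2vv'^2+\tfrac23v^3v'+\tfrac2{15}v^5.$$
Direct expansion gives
$$vB=-v'^2+(\Theta'+v\Theta),\qquad B^2=v''^2-2v'^3-\tfrac1{45}v^6+(\Psi'+v\Psi).$$
After multiplication by $g_t$, the terms in parentheses are derivatives of periodic functions and average to zero. By (9), $\langle vB\rangle=\dot F$ and $\langle B^2\rangle\le\ddot F$. Hence $\dot F^2\le F\ddot F$, so $\log F$ is convex.

The tangent at $t=1$ gives $F(t)\ge F(1)e^{\lambda(1-t)}$, where $\lambda>0$ because $F$ is integrable. By (8),
$$2\,\mathrm{Ent}(g)\ge F(1)\,e^\lambda/\lambda\ge eF(1).$$
Conversely, for $g=1+\epsilon\cos x$ with $\epsilon\to0$, we have $\mathrm{Ent}(g)\sim\epsilon^2/4$ and $F(1)\sim\epsilon^2/(2e)$. Thus $\kappa_1=1/e$, which also completes the proof of Theorem 1.

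*2) Dimension two.* Let $k_1,k_2,k_3$ be unit vectors in the plane with sum zero, and let $\varphi(x)=\sum_i\cos(k_i\cdot x)$. Then $\operatorname{av}\varphi^2=\operatorname{av}\varphi^3=3/2$. For $g=1+\epsilon\varphi$ with small $\epsilon>0$, we have $g_t=1+\epsilon e^{-t/2}\varphi$, and the entropy is a convergent power series in $\epsilon e^{-t/2}$:
$$\mathrm{Ent}(g_t)=\tfrac34\epsilon^2e^{-t}-\tfrac14\epsilon^3e^{-3t/2}+\cdots.$$
Differentiating at $t=1$ gives
$$\frac{F(1)}{2\,\mathrm{Ent}(g)}=\frac1e\Big[1+\Big(\frac13-\frac1{2\sqrt e}\Big)\epsilon+O(\epsilon^2)\Big].$$
Since $2\sqrt e>3$, it follows that $\kappa_2>1/e$.

*3) The lower bound in (7).* A ratio close to one requires $F$ to be almost flat before $t=1$ and to fall abruptly afterwards. We show that flatness limits the speed of the fall.

Let $Q=\langle|A|^2\rangle=-\dot F$ and $M=\langle|v|^4\rangle$. A standard integration by parts gives
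$$M=-\big\langle|v|^2\operatorname{tr}A+2v^\top Av\big\rangle\le\sqrt{d+8}\,\sqrt{QM},$$
because the matrix $|v|^2\mathrm I_d+2vv^\top$ has norm $\sqrt{d+8}\,|v|^2$. Thus
$$M\le9dQ.\tag{13}$$

For an estimate in the other direction, suppose first that $\operatorname{av}g=1$. Let $\Xi_t$ be a Brownian motion on the torus with density $g_t$, and write $v_t=\nabla\log g_t(\Xi_t)$. For $s<t$, differentiating the convolution gives $\mathsf E[v_s|\Xi_t]=v_t$. So $M$ is nonincreasing, by Jensen's inequality.

Now take $t\ge1$ and $s=t-\frac12$. Let $Z\sim\mathcal N(0,\frac12\mathrm I_d)$ be the increment from $s$ to $t$, and let $\gamma$ be its density. Use $g_t=\gamma*g_s$ and $\dot g_t=\frac12\operatorname{div}(\gamma*\nabla g_s)$, and put the remaining derivatives on $\gamma$. At the point $\Xi_t$ this gives
$$\frac{\dot g_t}{g_t}=-\mathsf E[Z\cdot v_s|\Xi_t],\qquad\frac{\nabla\dot g_t}{g_t}=\mathsf E[2Z(Z\cdot v_s)-v_s|\Xi_t],$$
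$$\mathsf E[ZZ^\top|\Xi_t]=\tfrac12\mathrm I_d+\tfrac14(A+v_tv_t^\top).$$
Substituting the first two identities into $\dot F=\operatorname{av}(2v\cdot\nabla\dot g_t-|v|^2\dot g_t)$ yields
$$Q(t)=2F(t)-\mathsf E\big[(Z\cdot v_s)\big(4Z\cdot v_t+|v_t|^2\big)\big].$$
By independence, $\mathsf E(Z\cdot v_s)^2=F(s)/2$. The third identity bounds $\mathsf E(Z\cdot v_t)^2$. With $Q$ and $M$ evaluated at $t$, Cauchy–Schwarz gives
$$Q\le2F(t)+\sqrt{\frac{F(s)}2}\left(4\sqrt{\frac{F(t)}2+\frac{\sqrt{QM}+M}4}+\sqrt M\right).\tag{14}$$

These conclusions are homogeneous in $g$, so we may now normalize by $2\,\mathrm{Ent}(g)=1$ instead. Write $F(1)=1-\epsilon$, where $0\le\epsilon\le1$. By (8),
$$\int_0^1\big(F(t)-F(1)\big)\,dt+\int_1^\infty F(t)\,dt=\epsilon.\tag{15}$$
Hence $F(\frac12)\le F(1)+2\epsilon\le2$, and $Q(t_0)\le4\epsilon$ for some $t_0\in[\frac12,1]$. By (13) and monotonicity, $M(t)\le36d\epsilon$ for all $t\ge1$.

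For such $t$, (14) gives
$$Q\le8+2(QM)^{1/4}+3\sqrt M\le8+\sqrt Q+4\sqrt M.$$
Using $\sqrt Q\le(Q+1)/2$, we obtain $Q\le17+48\sqrt{d\epsilon}$. This bounds the slope of $F$ on $[1,\infty)$, so (15) implies
$$\epsilon\ge\frac{(1-\epsilon)^2}{2\,(17+48\sqrt{d\epsilon})}.$$
Therefore $\epsilon\ge c_1d^{-1/3}$ for an absolute constant $c_1>0$.

*4) The upper bound in (7).* It suffices to treat large $d$. Put
$$\delta=4\Big(\frac{\log d}d\Big)^{1/3}\le1,\qquad r_0^2=\frac d\delta,\qquad r_1^2=r_0^2+d(1+\delta).$$
Let $V_0,V_1$ be the volumes of the balls of radii $r_0,r_1$. Set $m=dV_1$ and $\theta=m/V_0=d(r_1/r_0)^d$. Let $g=1+\theta\,\mathbf 1\{|x|\le r_0\}$ on a large centered cube, extended periodically. We use integrals over the cube in place of averages, which does not affect (10).

The entropy is at most $\int(g\log g-g+1)$. Hence
$$\mathrm{Ent}(g)\le m\log(1+\theta)\le m\Big(\log2d+\frac{d\delta(1+\delta)}2\Big).\tag{16}$$

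Let $\Xi$ be uniform on the ball of radius $r_0$, independent of $G$. Gaussian and chi-square tail bounds give
$$\mathsf P\{|\Xi+G|>r_1\}\le\mathsf P\{\Xi\cdot G>\delta d/4\}+\mathsf P\{|G|^2>d(1+\delta/2)\}\le2e^{-\delta^3d/32}=\frac2{d^2}.$$
The variable $(\Xi+G)\cdot G$ has mean $d$ and second moment at most $r_0^2+d^2+2d\le4d^2$. By Cauchy–Schwarz,
$$\mathsf E\big[(\Xi+G)\cdot G;\ |\Xi+G|\le r_1\big]\ge d-3.$$

Let $\alpha=d/r_1^2=\delta/(1+\delta+\delta^2)$, and define $\chi(x)=-\alpha x\,\mathbf 1\{|x|\le r_1\}$, so that $|\chi|^2\le\alpha d$. Completing the square gives
$$F(1)\ge\int\big(2\chi\cdot\nabla g_1-|\chi|^2g_1\big).$$
As the cube grows, $g_1$ converges to $1+mp$, where $p$ is the density of $\Xi+G$. The convergence is locally uniform, together with gradients. Also $\int\chi\cdot\nabla p=-\mathsf E[\chi(\Xi+G)\cdot G]$. In the limit, the lower bound on $F(1)$ is therefore at least
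$$2m\alpha(d-3)-\alpha d(m+V_1)=m\alpha(d-7).$$
Combining this with (10) and (16),
$$\kappa_d\ge\frac{\delta(d-7)}{(1+\delta+\delta^2)\big(d\delta(1+\delta)+2\log2d\big)}=1-O(\delta).\qquad∎$$

### F. Optimal Estimation

We prove Proposition 2. Fix small $\alpha,\delta>0$. Let $n=L/d$, and let $W_b(\boldsymbol x)$ be the input of block $b$ when the symbols are $\boldsymbol x$. Among the at most $e^{K(H(X)+\delta)}$ typical sequences, the decoder returns any $\boldsymbol x$ satisfying
$$\prod_bg\big(Y_b-W_b(\boldsymbol x)/\sqrt T\big)\ge e^{n(\mathrm{Ent}(g)-\delta)},\tag{17}$$
and an arbitrary sequence if there is none. By the law of large numbers, the true sequence qualifies with probability tending to one.

Call a chip *good* for a set $\mathcal A$ of symbols if it has at least $\alpha\Gamma/2$ neighbors in $\mathcal A$, at most $2\Gamma$ neighbors in all, and only neighbors whose degrees are within a factor two of $\Gamma/\beta$. With probability tending to one, every $\mathcal A$ of size at least $\alpha K$ has at most $\delta L$ chips that are not good. Indeed, the first requirement fails independently across chips, with probability at most $e^{-\alpha\Gamma/8}$. The probability that it fails at $\delta L/2$ chips for some $\mathcal A$ is thus at most $2^{K+L}e^{-\alpha\delta\Gamma L/16}$. The other requirements do not involve $\mathcal A$ and fail with probability $o(1)$ per chip, so Markov's inequality applies.

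Condition on such a support, on $\boldsymbol X$ and on the noise. Let $\boldsymbol x$ differ from $\boldsymbol X$ on a set $\mathcal A$ of size at least $\alpha K$. The factors in (17) are independent, since they involve disjoint sets of signs. In a block of good chips, the coordinates of $W_b(\boldsymbol X)-W_b(\boldsymbol x)$ are independent sums of centered terms of size $O(\Gamma^{-1/2})$, with variances between two positive constants. For small $T$ and then large $\Gamma$, the central limit theorem shows that the corresponding factor has mean at most $e^\delta$. Every other factor is at most $\max g$.

By Markov's inequality and a union bound, some such typical $\boldsymbol x$ satisfies (17) with probability at most
$$\exp\big\{K(H(X)+\delta)-n(\mathrm{Ent}(g)-2\delta)+\delta L\log\max g\big\}.$$
For small $\delta$ this tends to zero, because $R<\mathrm{Ent}(g)$. The decoder therefore makes at most $\alpha K$ symbol errors with probability tending to one. The alphabet is bounded, so a small $\alpha$ gives MSE at most $D+o(1)$, and the posterior mean does at least as well. ∎
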